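\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite,algorithm,algorithmic}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rnd}{\operatorname{rnd}}
\newcommand{\sign}{\operatorname{sign}}
\allowdisplaybreaks

\begin{document}

\title{FedDSO: Shadowing Full-Parameter Federated Adam with Optimizer State and Communication Linear in the Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated full-parameter fine-tuning (FFT) of a $d\times d$ weight matrix with Adam stores $2d^2$ moments at every client and exchanges $d^2$ numbers in every round. Seeded subspace methods such as FedKRSO aim to imitate FFT at a cost linear in $d$. This paper determines what such imitation costs in operator norm. We propose FedDSO (Federated Deferred-Seed Optimization), in which each seed selects one weight per row and column, tracks Adam on these weights, and touches the model only after it has stopped accumulating. Let $\tau$ be the largest displacement that the step sizes of FFT allow. With $K$ seeds and $dK$ broadcast bits in each of $T$ rounds, the global model stays within $O(\tau/\sqrt{KT})$ of its \emph{shadow}, the model that dense federated Adam would compute from the same gradients. This holds for arbitrary losses, heterogeneity and numbers of local steps, with an absolute constant. If the FFT run is smooth in operator norm, FedDSO also tracks that run, with a constant exponential in $\tau$. We prove matching lower bounds on the uplink and downlink of any protocol, for budgets from $d$ bits per client and round up to $d^2/6$ bits in total. The optimizer state is optimal up to the word length among methods that do not use the weights as storage. In contrast, the low-rank seeds of FedKRSO need quadratic communication to reproduce the output of FFT on a two-layer linear network.
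\end{abstract}

\section{Introduction}

Large language models (LLMs) are commonly adapted to new tasks by training all of their weights with Adam~\cite{adam}. When the data belong to many clients, Federated Learning (FL)~\cite{fedavg} lets this happen without collecting the data. Full-parameter fine-tuning (FFT) is expensive in this setting, because both the optimizer state and the messages grow with the square of the width $d$.

Low-Rank Adaptation (LoRA)~\cite{lora} makes both costs linear in $d$, but it trains a different model. FedKRSO, proposed by Yang et al.~\cite{fedkrso}, has a stronger aim, which is to approximate FFT itself at the cost of LoRA. Its clients run an Adam-like rule in rank-$r$ subspaces generated from a pool of $K$ shared seeds and exchange only the accumulated coefficients. The experiments in~\cite{fedkrso} support this aim, while the theory leaves it open. The convergence theorem there treats plain SGD, bounds the gradient norm rather than the distance to FFT, and has a term proportional to $(d/r)^2/T$ after $T$ rounds. One would like to know whether full Adam can be imitated with memory and communication linear in $d$, and how accurately.

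We answer this question with \textbf{FedDSO} (\textbf{Fed}erated \textbf{D}eferred-\textbf{S}eed \textbf{O}ptimization). It keeps the seed pool and the accumulators of FedKRSO and changes two things. First, a seed generates a permutation matrix. The compression error is then spread over all singular directions and is small in operator norm, which is the norm that controls the action of a layer. Second, a seed collects its moments and its update \emph{before} it is allowed to change the model. The gradients that it compresses are therefore independent of it, whatever the loss and however nonlinear the optimizer.

Let $\tau$ be the largest operator-norm displacement that the step sizes of FFT allow. Our contributions are the following.
\begin{itemize}
\item For arbitrary losses and every bounded entrywise optimizer, the global model of FedDSO stays within $O(\tau/\sqrt{KT})$ of the model that the dense optimizer would compute from the same gradients (Theorem~\ref{thm:shadow}). Error $\varepsilon\tau$ thus costs $O(d/\varepsilon^2+dT)$ broadcast bits over the entire run, with no logarithmic factor.
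\item If the optimizer is Lipschitz, the FFT run is smooth in operator norm, and there are at most $T$ client groups, the same rate holds against the FFT run itself, with a constant exponential in $\tau$ (Theorem~\ref{thm:track}). The network need not stay close to its linearization.
\item Any method with $b\ge d$ bits of downlink or total uplink per round has error $\Omega(\tau\sqrt{d/(bT)})$ for Adam on some linear losses, provided that there are at least two clients and $bT\le d^2/6$. The same bound holds for $b\le d^2/6$ bits of total optimizer state, if rounds have at least two steps and the weights are not used as storage (Theorem~\ref{thm:lower}). FedDSO meets the three bounds simultaneously, the last up to the word length.
\item On a two-layer linear network, methods based on data-independent right sketches, including FedKRSO, miss the output of FFT by a constant unless their total rank is proportional to the width (Theorem~\ref{thm:lowrank}).
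\end{itemize}

\section{Related Work}

\subsubsection{Centralized Training with Small Optimizer State}
Flora~\cite{flora}, GaLore~\cite{galore} and RSO~\cite{rso} keep moments of a projected gradient. Since Adam does not commute with projection, their steps are not projections of the steps of full Adam. Malladi et al.~\cite{malladi} show that LoRA approximately preserves the kernel of FFT, which relates the two methods in the kernel regime. Xu and Zhang~\cite{xuzhang} find that fixed random masks with large learning rates fine-tune well, and analyze them for linear regression. Adewuyi et al.~\cite{tickets} explain a similar finding through low effective rank and delocalization. Learning rate dropout~\cite{lrd} masks the steps of an optimizer at random but keeps its dense state. We know of no earlier guarantee that follows full Adam on arbitrary losses with state linear in the width.

\subsubsection{Federated Fine-Tuning with Shared Seeds}
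FedKSeed~\cite{fedkseed} and DeComFL~\cite{decomfl} transmit scalar directional derivatives, and the latter has a dimension-free rate under a low effective rank assumption. Ferret~\cite{ferret} projects the result of dense local training. FedKRSO~\cite{fedkrso} also restricts local training to seeded subspaces. The later methods FedSLoP~\cite{fedslop} and SSF~\cite{ssf} analyze momentum and control variates in random subspaces. These works bound stationarity or loss, and their bounds are not comparable with ours, which measure the distance to the model of dense Adam.

\subsubsection{Sparsification and Robust Streaming}
That entrywise sampling and one-bit rounding perturb a fixed matrix little in operator norm is due to Achlioptas and McSherry~\cite{achlioptas}. Maintaining several sketches and exposing each only once is the sketch-switching idea of adversarially robust streaming~\cite{robust}. Woodruff and Zhou~\cite{woodruff} apply it to increments of the estimated quantity. Our concentration bound adapts the argument of Kahn and Szemer\'edi~\cite{fks} (see also~\cite{feige}) to martingales. General matrix martingale inequalities~\cite{tropp} would lose a factor $\sqrt{\log d}$.

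\section{Preliminaries}

We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{Federated Fine-Tuning with an Entrywise Optimizer}

There are $N$ clients and a pre-trained matrix $W^0\in\R^{d\times d}$. A network with several layers is covered by padding its weight matrices to squares and placing them on the block diagonal. The loss then ignores the other entries, $d$ is the sum of the widths, and an operator-norm bound holds for every layer.

Training has $T$ rounds of $J$ local steps. Client $n$ uses the mini-batch loss $f_n^{t,j}$ at step $j$ of round $t$. We condition on the mini-batches, so these are fixed functions that do not depend on the seeds. The map $\nabla f_n^{t,j}$ is whatever backpropagation returns and only needs to be measurable. Federated FFT (FedFFT) starts from $\bar W^0=W^0$, sets $\bar W_n^{t,0}=\bar W^t$, and computes
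\begin{equation}\label{eq:fft}
\begin{aligned}
\bar W_n^{t,j+1}&=\bar W_n^{t,j}-\frac{\eta}{d}\,\psi_{t,j}\bigl(\bar G_n^{t,0},\dots,\bar G_n^{t,j}\bigr),\\
\bar W^{t+1}&=\frac1N\sum_{n=1}^N\bar W_n^{t,J},
\end{aligned}
\end{equation}
where $\bar G_n^{t,j}=\nabla f_n^{t,j}(\bar W_n^{t,j})$. The function $\psi_{t,j}:\R^{j+1}\to[-1,1]$ acts on each entry separately. We call any such measurable rule a \emph{bounded entrywise optimizer}. Sign descent, Lion and entrywise clipped SGD are examples, and a learning rate schedule can be absorbed into $\psi_{t,j}$.

Adam with $\beta_1^2<\beta_2<1$ and $\epsilon_0>0$, restarted in each round, is the rule
\begin{equation}\label{eq:adam}
\psi(g_0,\dots,g_j)=\frac1\Gamma\cdot\frac{\sum_l p_l\,g_{j-l}}{\bigl(\sum_l p'_l\,g_{j-l}^2\bigr)^{1/2}+\epsilon_0}.
\end{equation}
Here $p_l\propto\beta_1^l$ and $p'_l\propto\beta_2^l$ are probability vectors on $\{0,\dots,j\}$, and $\Gamma$ is a constant with $\Gamma^2\ge\sum_l p_l^2/p'_l$ at every step. The Cauchy--Schwarz inequality gives $|\psi|\le1$. One may always take $\Gamma^{-2}=(1-\beta_2)(1-\beta_1^2/\beta_2)$, and $\Gamma=1$ suffices if $\beta_1=\beta_2$ or $J=1$. Moments that are never reset are treated in Remark~\ref{rmk:persistent}.

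We define the \emph{training time}
\[
\tau=\eta JT.
\]
A matrix with entries in $[-1,1]$ has operator norm at most $d$, with equality for rank-one sign matrices. Hence $\tau$ is the largest displacement that the step sizes allow. A learning rate proportional to $1/d$ is the scaling under which Adam learns features at every width~\cite{yanglittwin,spectral}, so we regard $\tau$ as independent of $d$.

\subsection{The Shadow of a Run}

Suppose that a method evaluates the gradients $G_n^{t,j}=\nabla f_n^{t,j}(W_n^{t,j})$ at its own local models, and put
\[
U_n^{t,j}=\psi_{t,j}\bigl(G_n^{t,0},\dots,G_n^{t,j}\bigr).
\]
Its \emph{shadow} $\tilde W_n^{t,j},\tilde W^t$ is the sequence obtained from~\eqref{eq:fft} with $G$ in place of $\bar G$. The shadow is never computed. If the method stays within $\delta$ of its shadow, then it is within $\delta$ of a FedFFT run in which each gradient is evaluated at a point displaced by at most $\delta$. This is a backward error in the sense of numerical analysis, and it remains meaningful when FedFFT is unstable. For linear losses the shadow equals the FedFFT run.

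\section{Design of FedDSO}

\subsection{Overview of FedDSO}

The clients are divided into $Q$ groups of equal size, and each round is divided into $I$ intervals. The pool has one seed for each interval and group, so $K=IQ$. We treat seeds as shared randomness. Round $t$ has four stages.
\begin{enumerate}
\item \textbf{Seed generation.} The seeds define independent uniformly random $d\times d$ permutation matrices $\Pi_{i,q}$ for $i\in[I]$ and $q\in[Q]$.
\item \textbf{Local training.} Each client $n$ of group $q$ runs Algorithm~\ref{alg:local} from $W^t$. It obtains accumulators $B_{i,n}$ supported on $\Pi_{i,q}$.
\item \textbf{Aggregation.} The clients upload one bit for each accumulator entry. The server averages within each group and broadcasts one bit for each entry.
\item \textbf{Reconstruction.} Every client forms $W^{t+1}$ in place.
\end{enumerate}

\subsection{Local Training with Deferred Seeds}

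Step $j$ occupies the time $[j,j+1)$, and interval $i$ occupies $[(i-1)J/I,\,iJ/I)$. Let $\omega_{ij}$ be the length of their overlap multiplied by $I/J$. Then $\sum_j\omega_{ij}=1$ and $\sum_i\omega_{ij}=I/J$. Any positive integer $I$ is allowed, including $I>J$.

\begin{algorithm}[t]
\caption{Local training of client $n$ of group $q$ in round $t$}
\label{alg:local}
\begin{algorithmic}[1]
\small
\STATE \textbf{Initialize:} $W=W^t$; for every $i\in[I]$, a zero accumulator $B_{i,n}$ and zero optimizer state on the support of $\Pi_{i,q}$
\FOR{$j=0$ to $J-1$}
\STATE Backpropagate $f_n^{t,j}$ at $W$
\FOR{every $i$ with $iJ/I>j$}
\STATE Read the $d$ gradient entries on the support of $\Pi_{i,q}$
\STATE Advance the optimizer on them to obtain $\Pi_{i,q}\odot U_n^{t,j}$
\STATE $B_{i,n}\gets B_{i,n}+\omega_{ij}\,\Pi_{i,q}\odot U_n^{t,j}$
\ENDFOR
\FOR{every $i$ with $j<iJ/I\le j+1$}
\STATE Commit: $W\gets W-\frac{\tau}{IT}B_{i,n}$
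\ENDFOR
\ENDFOR
\STATE Restore: $W\gets W+\frac{\tau}{IT}\sum_iB_{i,n}$
\STATE \textbf{Output:} $B_{1,n},\dots,B_{I,n}$
\end{algorithmic}
\end{algorithm}

Seed $i$ updates its moments from the start of the round, accumulates during interval $i$, and is committed when that interval ends. Because the optimizer is entrywise, the state of the seed is exactly the restriction of the dense state to its support. Consequently
\begin{gather}
B_{i,n}=\Pi_{i,q}\odot V_{i,n},\qquad V_{i,n}:=\sum_j\omega_{ij}U_n^{t,j},\label{eq:acc}\\
W_n^{t,j}=W^t-\frac{\tau}{IT}\sum_{i\le Ij/J}B_{i,n}.\label{eq:local}
\end{gather}
The final restoration of $W$ is taken from FedKRSO.

\begin{remark}[Comparison to an ordinary mask]
Without the delay, Theorem~\ref{thm:shadow} would be false. Let $N=T=1$, let $A$ be the average of $K$ permutation matrices, and update $W\gets W-\eta A\odot\sign(G)$ at every step. Take the loss $-\one^\top W\one$ at the first step and $-\|W-W^0\|_F^2$ afterwards. The model moves by $\tau A$, which has norm $\tau$. All gradients after the first are supported on $A$, so the shadow moves by at most $\tau/J+\tau K/d$.
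\end{remark}

\subsection{One-Bit Aggregation and Dissemination}

Let $\rnd$ replace each entry $v\in[-1,1]$ on the support of the seed by an independent sign with mean $v$. For each interval $i$ and group $q$, the server broadcasts
\[
\hat B_{i,q}=\rnd\Bigl(\frac QN\sum_{n\in\text{group }q}\rnd(B_{i,n})\Bigr).
\]
Let $\hat V_{i,q}$ be the average of $V_{i,n}$ over group $q$. The clients apply the first update below, and~\eqref{eq:fft} shows that the shadow follows the second:
\begin{equation}\label{eq:global}
\begin{aligned}
W^{t+1}&=W^t-\frac{\tau}{KT}\sum_{i,q}\hat B_{i,q},\\
\tilde W^{t+1}&=\tilde W^t-\frac{\tau}{KT}\sum_{i,q}\frac{\hat V_{i,q}}{d}.
\end{aligned}
\end{equation}
Every accumulator has operator norm at most $1$. All local and global models therefore stay within $\tau$ of $W^0$.

\subsection{Communication and Memory Costs}

Table~\ref{tab:cost} lists the costs. The dense gradient is never formed. For a linear layer it is a sum of outer products over the tokens, so its entries on one permutation cost $d$ multiplications per token.

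\begin{table}[t]
\centering
\caption{Costs per client and round for Adam. Weights, activations and seeds are not counted.}
\label{tab:cost}
\begin{tabular}{lccc}
\toprule
& \textbf{FedFFT} & \textbf{FedKRSO} & \textbf{FedDSO}\\
\midrule
Moments & $2d^2$ & $2dr$ & $2dI$\\
Accumulators & -- & $Idr$ & $dI$\\
Uplink & $d^2$ numbers & $Idr$ numbers & $dI$ bits\\
Downlink & $d^2$ numbers & $Kdr$ numbers & $dK$ bits\\
\bottomrule
\end{tabular}
\end{table}

\section{Approximation Analysis}

The comparison with the shadow needs only a bounded entrywise optimizer. The next two assumptions are used only for the comparison with the FedFFT run in Theorem~\ref{thm:track}.

\begin{assumption}[Lipschitz optimizer]\label{as:lip}
There are $\kappa_l\ge0$ with $\sum_l\kappa_l\le\kappa$ such that, for all $t,j,g,g'$,
\[
|\psi_{t,j}(g)-\psi_{t,j}(g')|\le d\sum_l\kappa_l\,|g_{j-l}-g'_{j-l}|.
\]
\end{assumption}

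For Adam, let $D^2=\sum_lp'_l(g_{j-l}-g'_{j-l})^2$. The numerator in~\eqref{eq:adam} changes by at most $\Gamma D$ and the denominator by at most $D$, so
\begin{equation}\label{eq:adamlip}
|\psi(g)-\psi(g')|\le 2D/\epsilon_0 .
\end{equation}
Since $p'_l\le\beta_2^l$, the assumption holds with $\kappa=2/(d\epsilon_0(1-\sqrt{\beta_2}))$. This does not grow with the width if $\epsilon_0$ is fixed or proportional to $1/d$.

\begin{assumption}[Smoothness along the FedFFT run]\label{as:smooth}
There are $L,\zeta\ge0$ such that, for all $n,t,j$ and all $W$ with $\|W-W^0\|\le\tau$,
\[
\|\nabla f_n^{t,j}(W)-\bar G_n^{t,j}\|_F\le L\,\|W-\bar W_n^{t,j}\|+\zeta .
\]
\end{assumption}

Remark~\ref{rmk:mlp} computes $L$ and $\zeta$ for deep networks.

We use the permanent inequality of Carlen, Lieb and Loss~\cite{cll}: a $d\times d$ matrix with rows $F_1,\dots,F_d$ has permanent at most $d!\,d^{-d/2}\prod_a\|F_a\|$ in absolute value. Apply it to the matrix $(e^{H_{ab}})$ and use $x\le e^{x-1}$. For a uniform permutation matrix $\Pi$ and any real matrix $H$, this gives
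\begin{equation}\label{eq:mgf}
\E\,e^{\langle\Pi,H\rangle}\le\exp\Bigl(\frac1{2d}\sum_{a,b}\bigl(e^{2H_{ab}}-1\bigr)\Bigr).
\end{equation}

The first lemma is the heavy-pair estimate of Kahn and Szemer\'edi. We prove it because we need it for all $m$ and $d$ with an explicit tail.

\begin{lemma}\label{lem:heavy}
Let $M$ be a sum of $m$ independent uniform permutation matrices, and let $u\ge1$. With probability at least $1-(ed)^{-u}$, all $x,y\in\R^d$ of norm $\sqrt d$ satisfy
\[
\sum_{a,b:\,|z_{ab}|>1}M_{ab}\,|z_{ab}|\le Cud,\qquad z_{ab}:=\frac{x_ay_b}{\sqrt m}.
\]
\end{lemma}
\begin{IEEEproof}
For nonempty $A,A'\subseteq[d]$, let $M(A,A')$ be the sum of $M$ over $A\times A'$. Put $\mu=m|A||A'|/d$ and $h(A)=|A|\ln(ed/|A|)$. By~\eqref{eq:mgf}, $\E e^{\lambda M(A,A')}\le\exp(\mu e^{2\lambda})$. Hence the statement
\begin{equation}\label{eq:disc}
M(A,A')\le\inf_{\lambda>0}\frac{\mu e^{2\lambda}+3u\,(h(A)+h(A'))}{\lambda}
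\end{equation}
fails with probability at most $e^{-3u(h(A)+h(A'))}$. There are at most $e^{h(A)}$ sets of size $|A|$, and $h(A)\ge\ln(ed)$. Therefore $\sum_Ae^{-3uh(A)}\le d(ed)^{-2u}\le(ed)^{-u}$, and~\eqref{eq:disc} holds for all pairs with the required probability. Assume that it does.

For $s\in\mathbb Z$, let $A_s=\{a:2^{s-1}<|x_a|\le2^s\}$ and $\alpha_s=4^s|A_s|/d$. Define $A'_{s'}$ and $\alpha'_{s'}$ from $y$ in the same way, and ignore empty sets. Then $\sum_s\alpha_s\le4$ and $\sum_{s'}\alpha'_{s'}\le4$. For a pair $(s,s')$ put
\[
\rho=2^{s+s'}/\sqrt m,\qquad v=4^{-s}\rho,\qquad v'=4^{-s'}\rho,
\]
so that $vv'=1/m$. It suffices to bound the sum of $\rho\,M(A_s,A'_{s'})$ over the pairs with $\rho>1$.

If $v'>1$, then $\rho<4^s/m$. Every row of $M$ sums to $m$, so these pairs contribute at most $\sum_s4^s|A_s|\le4d$. By symmetry the same holds for the pairs with $v>1$.

For the remaining pairs we have $v,v'\le1<\rho$. Use~\eqref{eq:disc} with
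\[
4\lambda=2+\ln\rho+\ln(4/\alpha_s)+\ln(4/\alpha'_{s'}).
\]
All four terms are nonnegative, so $\lambda\ge1/2$. Since $\mu=d\alpha_s\alpha'_{s'}/\rho^2$,
\begin{align*}
\frac{\rho\mu e^{2\lambda}}{\lambda}&\le8ed\sqrt{\frac{\alpha_s\alpha'_{s'}}{\rho}}\le\frac{4ed\,(\alpha_s+\alpha'_{s'})}{\sqrt\rho},\\
\frac{\rho\,h(A_s)}{\lambda}&=\frac{d\alpha_sv}{\lambda}\ln\frac{e\rho}{\alpha_sv}\le d\alpha_s\,v\Bigl(4+2\ln\frac1v\Bigr).
\end{align*}
The term with $h(A'_{s'})$ is symmetric. When one index is fixed, each of $\rho,v,v'$ runs through a geometric sequence with ratio $2$ or $1/2$. The sum of $\rho^{-1/2}$ over $\rho>1$ and the sum of $v(4+2\ln(1/v))$ over $v\le1$ are thus bounded by absolute constants. The total is at most $Cud\,(\sum_s\alpha_s+\sum_{s'}\alpha'_{s'})$, which proves the lemma.
\end{IEEEproof}

The next lemma bounds the accumulated compression error when each compressed matrix may depend on all earlier seeds.

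\begin{lemma}\label{lem:mart}
Let $(\mathcal F_k)$ be a filtration. Suppose that for $k=1,\dots,m$:
\begin{enumerate}
\item $V_k$ is $\mathcal F_{k-1}$-measurable with entries in $[-1,1]$;
\item $\Pi_k$ is an $\mathcal F_k$-measurable uniform permutation matrix independent of $\mathcal F_{k-1}$;
\item $B_k$ is $\mathcal F_k$-measurable and supported on $\Pi_k$, with entries in $[-1,1]$. Given $\mathcal F_{k-1}$ and $\Pi_k$, its entries are independent and its mean is $\Pi_k\odot V_k$.
\end{enumerate}
Let $X_l=\sum_{k\le l}(B_k-V_k/d)$. Then for all $u\ge1$,
\[
\Pr\Bigl[\max_{l\le m}\|X_l\|>Cu\sqrt m\Bigr]\le2(ed)^{-u}.
\]
\end{lemma}
\begin{IEEEproof}
The sphere of radius $\sqrt d$ has a $(\sqrt d/4)$-net $\mathcal N$ with at most $9^d$ points, and $\|X\|\le\frac2d\max_{x,y\in\mathcal N}x^\top Xy$ for every matrix $X$. Fix $x,y\in\mathcal N$. Write $xy^\top/\sqrt m=Z+Z'$, where $Z$ holds the entries of absolute value at most $1$ and $Z'$ holds the others. Note that $\|Z\|_F^2+\|Z'\|_F^2=d^2/m$.

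By Hoeffding's lemma,
\[
\E\bigl[e^{\langle Z,B_k\rangle/4}\mid\mathcal F_{k-1},\Pi_k\bigr]\le e^{\langle\Pi_k,H\rangle},
\]
where $H=\frac14Z\odot V_k+\frac1{32}Z\odot Z$. We have $|H_{ab}|\le\frac9{32}|Z_{ab}|$, so
\[
\tfrac12\bigl(e^{2H_{ab}}-1\bigr)\le H_{ab}+2H_{ab}^2\le\tfrac14Z_{ab}(V_k)_{ab}+Z_{ab}^2 .
\]
Since $H$ is $\mathcal F_{k-1}$-measurable,~\eqref{eq:mgf} gives
\[
\E\bigl[e^{\langle Z,B_k-V_k/d\rangle/4}\mid\mathcal F_{k-1}\bigr]\le e^{d/m}.
\]
Thus $\exp(\langle Z,X_l\rangle/4-ld/m)$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, $\max_l\langle Z,X_l\rangle\le28ud$ except with probability $e^{-6ud}$. This holds for all pairs in the net except with probability $81^de^{-6ud}\le e^{-ud}\le(ed)^{-u}$.

For the other part, the nonzero entries of $Z'$ exceed $1$ in absolute value, so $|\langle Z',V_k/d\rangle|\le\|Z'\|_F^2/d\le d/m$. The matrices $\Pi_k$ are independent and $|B_k|\le\Pi_k$ entrywise. On the event of Lemma~\ref{lem:heavy}, it follows that $|\langle Z',X_l\rangle|\le d+Cud$ for all $l$, $x$ and $y$. On both events, $x^\top X_ly\le Cud\sqrt m$ throughout the net, as required.
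\end{IEEEproof}

Deferring the seeds is what makes the first hypothesis of Lemma~\ref{lem:mart} true for FedDSO. This yields the main result.

\begin{theorem}\label{thm:shadow}
Run FedDSO with any bounded entrywise optimizer on any losses. For all $u\ge1$, with probability at least $1-2(ed)^{-u}$,
\begin{equation}\label{eq:main}
\max_{t\le T}\|W^t-\tilde W^t\|\le\frac{Cu\,\tau}{\sqrt{KT}} .
\end{equation}
In particular, $\E\max_t\|W^t-\tilde W^t\|^2\le C\tau^2/(KT)$. Moreover, for all $n,t,j$,
\begin{equation}\label{eq:delta}
\E\|W_n^{t,j}-\tilde W_n^{t,j}\|\le\delta:=C\tau\sqrt{\frac{1+Q/T}{KT}} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Order the $KT$ seeds lexicographically by round, interval and group. Let $\mathcal F_k$ be generated by the permutations and the rounding coins of the first $k$ seeds. The model $W^t$ is determined by the seeds and coins of earlier rounds.

We claim that, in round $t$, the dense matrix $V_{i,n}$ of a client in group $q$ is a function of $W^t$ and $\Pi_{1,q},\dots,\Pi_{i-1,q}$. By~\eqref{eq:acc}, $V_{i,n}$ is a function of the models $W_n^{t,j}$ with $j<iJ/I$. By~\eqref{eq:local}, these involve only $W^t$ and the accumulators $B_{i',n}=\Pi_{i',q}\odot V_{i',n}$ with $i'<i$. The claim follows by induction on $i$.

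Hence $\hat V_{i,q}$ is determined before seed $(t,i,q)$ is drawn. Given the past and $\Pi_{i,q}$, the entries of $\hat B_{i,q}$ depend on disjoint sets of coins, and its mean is $\Pi_{i,q}\odot\hat V_{i,q}$. Lemma~\ref{lem:mart} with $m=KT$, together with~\eqref{eq:global}, gives~\eqref{eq:main}. Integrating the tail gives the second moment.

For the local models, $\eta J/I=\tau/(IT)$ and
\[
\tilde W_n^{t,j}=\tilde W^t-\frac{\tau}{IT}\Bigl(\sum_{i\le Ij/J}\frac{V_{i,n}}{d}+Y\Bigr),
\]
where $Y$ comes from the unfinished interval and $\|Y\|\le1$. By the claim, Lemma~\ref{lem:mart} also applies to the $I$ unrounded accumulators of client $n$. Subtracting from~\eqref{eq:local} gives
\[
\E\|W_n^{t,j}-\tilde W_n^{t,j}\|\le\frac{C\tau}{\sqrt{KT}}+\frac{\tau}{IT}\bigl(C\sqrt I+1\bigr).
\]
Substituting $I=K/Q$ proves~\eqref{eq:delta}.
\end{IEEEproof}

Passing from the shadow to the FedFFT run involves only the sensitivity of FedFFT to perturbations.

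\begin{theorem}\label{thm:track}
Under Assumptions~\ref{as:lip} and~\ref{as:smooth}, FedDSO satisfies, for all $t\le T$,
\[
\E\|W^t-\bar W^t\|\le e^{\kappa L\tau}\,(\delta+\kappa\tau\zeta).
\]
If $Q\le T$ and $\zeta=0$, the right side is at most $Ce^{\kappa L\tau}\tau/\sqrt{KT}$.
\end{theorem}
\begin{IEEEproof}
Let $a_s$ be the largest value of $\E\|\tilde W_n^{t,j}-\bar W_n^{t,j}\|$ over all $n$ and all $(t,j)$ with $tJ+j\le s$. Then $a_0=0$. For these indices, Assumption~\ref{as:smooth} and~\eqref{eq:delta} give
\[
\E\|G_n^{t,j}-\bar G_n^{t,j}\|_F\le L(a_s+\delta)+\zeta .
\]
By Assumption~\ref{as:lip} and $\|\cdot\|\le\|\cdot\|_F$, the next steps of the shadow and of FedFFT differ in expected operator norm by at most $\eta\kappa$ times this bound. Averaging over clients does not increase the maximum. Therefore
\[
a_{s+1}+\delta\le(1+\eta\kappa L)(a_s+\delta)+\eta\kappa\zeta .
\]
Iterating $JT$ times and using $\E\|W^t-\bar W^t\|\le a_{JT}+\delta$ completes the proof.
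\end{IEEEproof}

\begin{remark}[Deep networks]\label{rmk:mlp}
Consider a network of width $w$ with $z_\ell=W_\ell h_{\ell-1}$ and $h_\ell=\phi(z_\ell)$, where $\phi(0)=0$ and $|\phi'|,|\phi''|\le1$. Let inputs and targets have norm at most $\sqrt w$, and let the loss be the squared error divided by $2w$. Write $u_\ell=w\,\partial f/\partial h_\ell$ and $v_\ell=\phi'(z_\ell)\odot u_\ell$. Then $u_{\ell-1}=W_\ell^\top v_\ell$, and the gradient of layer $\ell$ is $v_\ell h_{\ell-1}^\top/w$.

Let $C'$ depend only on the depth and on $\|W^0\|+\tau$, and let bars mark values at a FedFFT iterate $\bar W$. By induction on the layers, all these vectors have norm at most $C'\sqrt w$, and $\|z_\ell-\bar z_\ell\|\le C'\sqrt w\,\|W-\bar W\|$. Suppose that, along the FedFFT run, the entries of each $\bar u_\ell$ that exceed $\theta$ in absolute value have joint norm at most $\xi\sqrt w$. Then
\[
\|v_\ell-\bar v_\ell\|\le\|u_\ell-\bar u_\ell\|+\theta\|z_\ell-\bar z_\ell\|+2\xi\sqrt w .
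\]
A backward induction gives Assumption~\ref{as:smooth} with $L=C'(1+\theta)$ and $\zeta=C'\xi$. If the backward signals of FedFFT are bounded uniformly in the width, so is the error in Theorem~\ref{thm:track}. That error controls the root-mean-square difference of every hidden layer, on every input of norm at most $\sqrt w$.
\end{remark}

\begin{remark}[A consequence without stability]
Suppose that all gradients have nuclear norm at most $\rho$. Then $|\langle G,W-\tilde W\rangle|\le\rho\|W-\tilde W\|$. Any bound on the linearized regret of the dense optimizer that holds for all such gradient sequences therefore holds for FedDSO, with the expected average regret increased by at most $\rho\delta$. No smoothness and no exponential factor enter.
\end{remark}

\begin{remark}[Moments that are never reset]\label{rmk:persistent}
If all seeds are drawn at the start and update their moments from the first step on, the proof of Theorem~\ref{thm:shadow} is unchanged, and the state grows by a factor $T$. For Adam with gradient entries bounded by $g_{\max}$, one may instead start each seed one round early, which only doubles the state. This replaces by zero some gradients that are at least $J$ steps old. By~\eqref{eq:adamlip}, it adds at most $2\tau\beta_2^{J/2}g_{\max}/\epsilon_0$ to~\eqref{eq:main}. On a single machine $J$ is a free parameter, and a logarithmic multiple of $1/(1-\beta_2)$ makes this term negligible.
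\end{remark}

\section{Lower Bounds}

In this section we first show that the rate of Theorem~\ref{thm:shadow} is optimal for each of the three resources. We then show that low-rank seeds cannot attain it.

\subsection{Setup}

A method may use unlimited computation and shared randomness, and it learns about the losses through their full gradients as they arrive. Clients communicate only with the server, which has no data, and message lengths are fixed in advance. We write $W^T$ for the final model held by client~1.

To measure memory, we must exclude the use of the weights as storage. We call a method \emph{additive with $b$ bits of state} if two conditions hold. All parties together keep at most $b$ bits, besides the weights, from one local step to the next. At each step, the new state and an arbitrary dense increment to the weights are computed from the old state, the current gradients, the step index and the randomness. Communication is unrestricted in this model.

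\subsection{Optimality in Communication and Memory}

\begin{theorem}\label{thm:lower}
Let the optimizer be Adam as in~\eqref{eq:adam}, and let $b\ge d$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $N\ge2$, $bT\le d^2/6$, and each client receives at most $b$ bits per round.
\item[(b)] $N\ge2$, $bT\le d^2/6$, and the clients together send at most $b$ bits per round.
\item[(c)] $J\ge2$, $b\le d^2/6$, and the method is additive with $b$ bits of state.
\end{enumerate}
Then there are linear losses on which
\[
\E\|W^T-\bar W^T\|^2\ge\frac{c\,\tau^2}{\Gamma^2}\cdot\frac{d}{bT}.
\]
\end{theorem}
\begin{IEEEproof}
We draw the losses at random, so we may fix the randomness of the method. We use the following fact. If $Z$ is uniform on $\{\pm1\}^{d\times k}$, and a real matrix $\hat Z$ is a function of $Z$ with at most $2^{dk/6}$ values, then
\begin{equation}\label{eq:rd}
\E\|Z-\hat Z\|_F^2\ge dk/4 .
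\end{equation}
Indeed, with $\sign0=1$, the sub-Gaussian maximal inequality gives $\E\langle Z,\sign\hat Z\rangle\le dk\sqrt{(\ln2)/3}\le dk/2$. So at least $dk/4$ signs are wrong in expectation, and each contributes at least $1$.

For $k\le d$, let $s=\lfloor d/k\rfloor\ge d/(2k)$. Let the rows of $R\in\{0,1\}^{k\times d}$ be the indicators of $k$ disjoint sets of size $s$. Then $RR^\top=s\,\Id$, and
\begin{equation}\label{eq:test}
\|X\|^2\ge\|XR^\top\|_F^2/(ks)\quad\text{for every }X .
\end{equation}

\emph{Cases (a) and (b).} Take $k=\lceil6bT/d\rceil\le\min\{d,7bT/d\}$. Client~1 has loss zero. Every other client has the gradient $\epsilon_0ZR$ at every step, so its update direction is $ZR/(2\Gamma)$. Hence
\[
\bar W^T=W^0-\gamma\,\frac{ZR}{d},\qquad\gamma=\frac{(N-1)\tau}{2N\Gamma}\ge\frac{\tau}{4\Gamma}.
\]
The model $W^T$ is a function of the bits received by client~1, and these are a function of the bits sent to the server. In either case $W^T$ has at most $2^{bT}\le2^{dk/6}$ values. By~\eqref{eq:rd} and~\eqref{eq:test},
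\[
\E\|W^T-\bar W^T\|^2\ge\frac1{ks}\Bigl(\frac{\gamma s}{d}\Bigr)^2\frac{dk}{4}\ge\frac{\gamma^2}{8k},
\]
which is the claimed bound.

\emph{Case (c).} Take $k=\lceil6b/d\rceil\le\min\{d,7b/d\}$. For each round draw an independent uniform $Z_t\in\{\pm1\}^{d\times k}$ and an independent uniform sign $\sigma_t$. All clients have the same losses. At step $0$ of round $t$, the gradient equals a large number $g$ on the entries where $Z_tR$ equals $1$, and it is zero elsewhere. At the other steps it equals $\sigma_t\epsilon_0\one\one^\top$. Adam thus stores $Z_t$ in its second moment and needs it after $\sigma_t$ is revealed.

Consider the sum of $\Gamma\psi$ over the round on a single entry. If the first gradient was zero, this sum is $\sigma_tc_0$ with $c_0\ge(J-1)/4\ge J/8$. This is because, at each later step, the numerator in~\eqref{eq:adam} has sign $\sigma_t$ and size at least $\epsilon_0/2$, and the denominator is at most $2\epsilon_0$. If the first gradient was $g$, write $\sigma_tc_1$ for the part of the sum that is odd in $\sigma_t$. As $g\to\infty$, the term of step $j$ tends to $p_j/\sqrt{p'_j}$ for both values of $\sigma_t$. We may therefore fix $g$ with $|c_1|\le J/16$. It follows that the part of $(\bar W^{t+1}-\bar W^t)R^\top$ that is odd in $\sigma_t$ is
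\[
\sigma_t\Bigl(\frac{\gamma s}{d}Z_t+D\Bigr),\qquad\gamma=\frac{\eta(c_0-c_1)}{2\Gamma}\ge\frac{\tau}{32\,\Gamma T},
\]
where $D$ is deterministic. The other rounds of FedFFT do not depend on $\sigma_t$.

Let $Y=(W^T-\bar W^T)R^\top$. Condition on all the $Z_t$ and reveal the signs one at a time. The increments of the method up to and including step $0$ of round $t$ do not depend on $\sigma_t$. Its later increments are functions of the state after that step, of $\sigma_t$, and of the later rounds. The martingale difference of $Y$ that belongs to $\sigma_t$ is therefore
\[
\sigma_t\Bigl(\Phi_t-\frac{\gamma s}{d}Z_t\Bigr),
\]
where $\Phi_t$ is a function of that state and of $Z_{t+1},\dots,Z_{T-1}$. Given the earlier signs and all $Z_{t'}$ with $t'\ne t$, the matrix $\Phi_t$ has at most $2^b$ values. Martingale differences are orthogonal, so~\eqref{eq:rd} gives $\E\|Y\|_F^2\ge T(\gamma s/d)^2dk/4$. By~\eqref{eq:test},
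\[
\E\|W^T-\bar W^T\|^2\ge\frac{T\gamma^2}{8k}\ge\frac{c\,\tau^2}{\Gamma^2}\cdot\frac{d}{bT}.
\]
In each case, some fixed choice of the losses attains the average.
\end{IEEEproof}

For linear losses the shadow equals the FedFFT run, so Theorem~\ref{thm:lower} bounds the same quantity as Theorem~\ref{thm:shadow}. With $Q=N$, FedDSO uses $b=dK$ bits of downlink and of total uplink per round. It is additive, with $3b$ numbers of total state, and its mean squared error is at most $C\tau^2d/(bT)$. For fixed $\beta_1,\beta_2$ and all budgets $b\ge dN$ covered by Theorem~\ref{thm:lower}, it is therefore optimal up to a constant in uplink and downlink, and up to the word length in state. With $Q=1$, the downlink bound is attained from $b=d$ on.

\subsection{Comparison with Low-Rank Seeds}

A \emph{right-sketch method of total rank $r_{\mathrm{tot}}$} draws an orthogonal projector $P$ of rank at most $r_{\mathrm{tot}}$ independently of the data. It sees each layer gradient $G$ only through $GP$, and every update $\Delta$ that it makes to a layer satisfies $\Delta=\Delta P$. It may use any optimizer, learning rates and number of rounds. FedKRSO is of this kind, with $P$ projecting onto the span of the rows of all its seeded matrices. Such a method cannot change a layer on inputs in the kernel of $P$. The next result shows that, with two layers, it fails even on the training input.

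Consider the network $y=(\Id+W_2)(\Id+W_1)x$ of width $w$, started at $W_1=W_2=0$. There is one input $x\sim\mathcal N(0,\Id)$, and the loss is $-\one^\top y/w$. Let $\bar y$ be the output after FedFFT with $N=J=1$ and $T=2$, using Adam with learning rate $1/w$ and $\epsilon_0=1/w$.

\begin{theorem}\label{thm:lowrank}
There is $c>0$ such that the output $y$ of every right-sketch method with $r_{\mathrm{tot}}\le cw$ satisfies $\|y-\bar y\|\ge c\sqrt w$ with probability tending to $1$ as $w\to\infty$.
\end{theorem}
\begin{IEEEproof}
The two layer gradients are
\[
-\tfrac1w(\Id+W_2)^\top\one\,x^\top\quad\text{and}\quad-\tfrac1w\one\,(x+W_1x)^\top .
\]
Let $\chi(s)=s/(1+|s|)$. A round of FedFFT subtracts $\chi(wG)/w$ from a layer with gradient $G$. After the first round, $W_1=W_2=\one\chi(x)^\top/w$, and so $(\Id+W_2)^\top\one=\one+\chi(x)$. After the second round the range of $W_2$ is still contained in $\R\one$. Hence $\bar y-x$ equals a multiple of $\one$ plus the vector $v$ with
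\[
v_a=\Theta\bigl(1+\chi(x_a)\bigr),\qquad\Theta(s)=\frac1w\sum_{a'}x_{a'}\,\chi(sx_{a'}).
\]
On $[0,2]$ we have $\Theta'\ge\mu:=\frac1w\sum_ax_a^2/(1+2|x_a|)^2$. Let $x^\circ$ be $x$ with its mean subtracted. Since $\chi$ is increasing,
\[
\langle v,x^\circ\rangle=\frac1{2w}\sum_{a,a'}(v_a-v_{a'})(x_a-x_{a'})\ge\mu\,\langle\chi(x),x^\circ\rangle .
\]
Also $|v_a|\le\frac1w\sum_{a'}|x_{a'}|$. By the law of large numbers there is an absolute $c_1>0$ such that, with probability tending to $1$,
\[
\langle v,x^\circ\rangle\ge c_1w,\qquad\|v\|\le\sqrt w,\qquad\|x\|\le2\sqrt w .
\]

Now fix the randomness of the method. Its layers satisfy $W_\ell=W_\ell P$, so both sketched gradients depend on $x$ only through $Px$ and the current layers. By induction, all its iterates are functions of $Px$. So is $z:=y-x=(W_1+W_2+W_2W_1)Px$.

Let $x'$ and $z'$ be the projections of $x$ and $z$ onto the subspace orthogonal to $\one$ and to the range of $P$. Then $x'$ is independent of $z$. The vector $x^\circ-x'$ is the projection of $x$ onto a subspace of dimension at most $r_{\mathrm{tot}}$. If $r_{\mathrm{tot}}\le c_1^2w/16$, then with probability tending to $1$,
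\[
\|x^\circ-x'\|\le c_1\sqrt w/2,\qquad|\langle z,x'\rangle|\le w^{1/4}\|z'\| .
\]
Moreover $\|z'\|\le\|y-\bar y\|+\|v\|$. On all these events,
\begin{align*}
\frac{c_1w}{2}\le\langle v,x'\rangle&=\langle\bar y-y,x'\rangle+\langle z,x'\rangle\\
&\le\bigl(2\sqrt w+w^{1/4}\bigr)\|y-\bar y\|+w^{3/4}.
\end{align*}
For large $w$ this gives $\|y-\bar y\|\ge c_1\sqrt w/5$.
\end{IEEEproof}

FedKRSO broadcasts $w$ numbers for each row of each seeded matrix, so it needs $\Omega(w^2)$ numbers to reproduce $\bar y$. On the same instance, whenever $\|x\|\le2\sqrt w$, Theorem~\ref{thm:track} applies with $d=2w$, $\tau=4$, $\kappa=1/2$, $L=3$ and $\zeta=0$. FedDSO thus achieves $\E\|y-\bar y\|\le\varepsilon\sqrt w$ with $O(w/\varepsilon^2)$ bits, for any $\varepsilon\le1$. This separation concerns the imitation of FFT. It does not say that low-rank seeds fail to reduce the loss.

\section{Conclusion}

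This paper shows that full-parameter federated Adam can be shadowed in operator norm, on arbitrary losses, with optimizer state and communication linear in the width. Within the budget ranges of Theorem~\ref{thm:lower}, and with at least $d$ bits per client, the optimal error for $b$ bits per round is of order $\tau\sqrt{d/(bT)}$. The error is measured against the training time $\tau$, which can be much larger than the displacement of a typical run. Tracking the FFT run itself also requires that run to be stable, and the constant in Theorem~\ref{thm:track} is large when $\epsilon_0$ is small. Our results are theoretical, and the accuracy of FedDSO on LLM benchmarks remains to be measured.

\begin{thebibliography}{99}
\bibitem{adam} D.~P. Kingma and J.~Ba, ``Adam: A method for stochastic optimization,'' in \emph{ICLR}, 2015.
\bibitem{fedavg} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
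\bibitem{lora} E.~J. Hu et al., ``LoRA: Low-rank adaptation of large language models,'' in \emph{ICLR}, 2022.
\bibitem{fedkrso} G.~Yang, T.~Wu, Y.~Guo, Y.~Sun, and Y.~Gong, ``FedKRSO: Communication and memory efficient federated fine-tuning of large language models,'' arXiv:2602.03019, 2026.
\bibitem{flora} Y.~Hao, Y.~Cao, and L.~Mou, ``Flora: Low-rank adapters are secretly gradient compressors,'' in \emph{ICML}, 2024.
\bibitem{galore} J.~Zhao, Z.~Zhang, B.~Chen, Z.~Wang, A.~Anandkumar, and Y.~Tian, ``GaLore: Memory-efficient LLM training by gradient low-rank projection,'' in \emph{ICML}, 2024.
\bibitem{rso} Y.~Chen, Y.~Zhang, Y.~Liu, K.~Yuan, and Z.~Wen, ``A memory efficient randomized subspace optimization method for training large language models,'' in \emph{ICML}, 2025.
\bibitem{malladi} S.~Malladi, A.~Wettig, D.~Yu, D.~Chen, and S.~Arora, ``A kernel-based view of language model fine-tuning,'' in \emph{ICML}, 2023.
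\bibitem{xuzhang} J.~Xu and J.~Zhang, ``Random masking finds winning tickets for parameter efficient fine-tuning,'' in \emph{ICML}, 2024.
\bibitem{tickets} I.~Adewuyi, S.~Okibe, and V.~Ivanov, ``The multiple ticket hypothesis: Random sparse subnetworks suffice for RLVR,'' arXiv:2602.01599, 2026.
\bibitem{lrd} H.~Lin et al., ``Learning rate dropout,'' arXiv:1912.00144, 2019.
\bibitem{fedkseed} Z.~Qin, D.~Chen, B.~Qian, B.~Ding, Y.~Li, and S.~Deng, ``Federated full-parameter tuning of billion-sized language models with communication cost under 18 kilobytes,'' in \emph{ICML}, 2024.
\bibitem{decomfl} Z.~Li et al., ``Achieving dimension-free communication in federated learning via zeroth-order optimization,'' arXiv:2405.15861, 2024.
\bibitem{ferret} Y.~Shu, W.~Hu, S.-K. Ng, B.~K.~H. Low, and F.~R. Yu, ``Ferret: Federated full-parameter tuning at scale for large language models,'' in \emph{ICML}, 2025.
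\bibitem{fedslop} Y.~He, Z.~Huang, J.~Geng, and K.~Yuan, ``FedSLoP: Memory-efficient federated learning with low-rank gradient projection,'' arXiv:2604.24012, 2026.
\bibitem{ssf} S.~Zhu, Z.~Huang, Y.~Xu, and P.~Li, ``Subspace optimization for efficient federated learning under heterogeneous data,'' arXiv:2604.25467, 2026.
\bibitem{achlioptas} D.~Achlioptas and F.~McSherry, ``Fast computation of low-rank matrix approximations,'' \emph{J. ACM}, vol.~54, no.~2, 2007.
\bibitem{robust} O.~Ben-Eliezer, R.~Jayaram, D.~P. Woodruff, and E.~Yogev, ``A framework for adversarially robust streaming algorithms,'' in \emph{PODS}, 2020.
\bibitem{woodruff} D.~P. Woodruff and S.~Zhou, ``Tight bounds for adversarially robust streams and sliding windows via difference estimators,'' in \emph{FOCS}, 2021.
\bibitem{fks} J.~Friedman, J.~Kahn, and E.~Szemer\'edi, ``On the second eigenvalue of random regular graphs,'' in \emph{STOC}, 1989.
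\bibitem{feige} U.~Feige and E.~Ofek, ``Spectral techniques applied to sparse random graphs,'' \emph{Random Structures \& Algorithms}, vol.~27, no.~2, 2005.
\bibitem{tropp} J.~A. Tropp, ``Freedman's inequality for matrix martingales,'' \emph{Electron. Commun. Probab.}, vol.~16, 2011.
\bibitem{yanglittwin} G.~Yang and E.~Littwin, ``Tensor programs IVb: Adaptive optimization in the infinite-width limit,'' arXiv:2308.01814, 2023.
\bibitem{spectral} G.~Yang, J.~B. Simon, and J.~Bernstein, ``A spectral condition for feature learning,'' arXiv:2310.17813, 2023.
\bibitem{cll} E.~Carlen, E.~H. Lieb, and M.~Loss, ``An inequality of Hadamard type for permanents,'' \emph{Methods Appl. Anal.}, vol.~13, no.~1, 2006.
\end{thebibliography}

\end{document}
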